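# Spiked Eigenvalues of Separable Sample Covariance Matrices: A Dimension-Free Limit Theorem with Spikes on Both Sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the joint limit law of the spiked eigenvalues of a separable sample covariance matrix $\Gamma X\Omega X^\top\Gamma^\top$ when both the temporal and the cross-sectional covariance have spikes. The entries of $X$ are real and i.i.d. with a finite fourth moment, and the effective rank of $\Omega$ diverges. The number of spikes is fixed, their predicted locations exceed the bulk edge by a fixed factor, and distinct spikes on the same side differ by a fixed factor. No further condition is placed on the dimensions, the eigenvectors, the bulk spectra or the sizes of the spikes. The limit is the spectrum of an explicit matrix built from linear and quadratic forms in $X$ and an independent Gaussian matrix. Strong factors give it a chi-square component. When a temporal and a cross-sectional spike predict nearly the same location, the two eigenvalues are coupled, and the coupling depends on the skewness of the data. The result extends and corrects the main theorem of Zhang, Gao, Pan and Yang (2019).

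**Keywords:** Effective rank; factor model; principal component analysis; separable covariance; spiked eigenvalue.

## 1 Introduction

Panels in economics and demography are usually dependent both across units and over time. Either kind of dependence can produce large sample eigenvalues, so a leading principal component need not be a common factor. Zhang, Pan and Gao [25] and Onatski and Wang [17] showed this for nonstationary series. The separable model, in which the data are $\Gamma X\Omega^{1/2}$, is a simple model containing both effects.

For independent observations, spiked eigenvalues are well understood; see Baik, Ben Arous and Péché [2], Paul [18], Bai and Yao [1], and Cai, Han and Pan [7]. For the separable model, the closest results are the following.

- Zhang, Gao, Pan and Yang [24] state a central limit theorem under a fourth moment and a diverging effective rank of $\Omega$. They treat temporal spikes only, and the remaining temporal eigenvalues must have a sum of at most the order of the smallest spike.
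- Tian [21] allows slower decay of the temporal spectrum. His dimensions are proportional, $\Omega$ is bounded, and for non-Gaussian data $\Omega$ is diagonal.
- Ding and Yang [10] locate the outliers when both sides have spikes. Wang and Qin [23] recently obtained the distribution of supercritical outliers in that model. They assume proportional dimensions, bounded covariances whose spectra do not concentrate at zero, a regular edge, and moments of all orders.

We prove one theorem for fixed-margin spikes that covers these regimes and those between them. It needs only four moments and allows arbitrary dimensions, bounded or divergent spikes on both sides, and arbitrary bulk spectra. It also describes two effects that a normal approximation misses: chi-square fluctuations caused by strong factors, and resonance between spikes on opposite sides. The first shows that the Gaussian conclusion of [24, Theorem 1] needs an extra condition.

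The proof starts from the usual Schur complement reduction [1, 13]. It then uses the interpolation of entry laws of Knowles and Yin [14], cumulant expansions [15], and a Gaussian comparison of the type in [11]. Excluding outliers through traces of smooth functions goes back to Haagerup and Thorbjørnsen [12]. The main step is to replace the bulk of the data by an independent Gaussian matrix while retaining the original data in the spike directions. The error is small on the scale of the fluctuations, however small that scale is.

Section 2 gives two motivating examples and Section 3 sets up the model. Section 4 states the main theorem and Section 5 its consequences. Section 6 discusses the remaining restrictions. The proofs are in the Appendix.

## 2 Motivation

**A strong factor.** Let $X$ be Gaussian, let the temporal eigenvalues be $\mu_i=i^{-2}$, and let $\Omega=\operatorname{diag}(n^{3/4},1,\dots,1)$. All assumptions of [24, Theorem 1] hold. However, a single eigenvalue of $\Omega$ carries almost all of $\operatorname{tr}\Omega^2$. Corollary 2 shows that the standardized largest eigenvalue converges to $\chi^2_1-1$, which is not normal.

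**Two equal spikes.** Let both covariances be $n\times n$ identity matrices with one eigenvalue raised to $\mu>2$. Each spike alone would give an asymptotically normal outlier near $n\mu^2/(\mu-1)$. Corollary 3 shows that the two outliers together behave like the eigenvalues of a $2\times2$ matrix with a nondegenerate off-diagonal entry, so they repel.

## 3 High-Dimensional Separable Covariance Model

Let $X$ be a $p\times n$ random matrix, $\Gamma$ a deterministic $T\times p$ matrix, and $\Omega$ a deterministic non-negative definite $n\times n$ matrix. All are real and depend on an index tending to infinity. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Gamma X\Omega X^\top\Gamma^\top$. Our entries have variance one, so these eigenvalues are $n$ times those of [24]. Take spectral decompositions with decreasing eigenvalues,

$$\Sigma=\Gamma^\top\Gamma=\sum_k\mu_ku_ku_k^\top,\qquad \Omega=\sum_l\omega_lv_lv_l^\top .$$

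Fix $K,J\ge0$ with $K+J\ge1$. The *spikes* are $\mu_1,\dots,\mu_K$ and $\omega_1,\dots,\omega_J$. The *bulks* are

$$\Sigma_0=\sum_{k>K}\mu_ku_ku_k^\top,\qquad\Omega_0=\sum_{l>J}\omega_lv_lv_l^\top,$$

both assumed nonzero. Put $t_1=\operatorname{tr}\Sigma_0$ and $t_2=\operatorname{tr}\Omega_0$.

We use the standard equations of the separable model (see [9]):

$$\alpha=\operatorname{tr}M_1,\quad \beta=\operatorname{tr}M_2,\qquad M_1=\Sigma_0\Big(I-\frac{\beta}{\lambda}\Sigma_0\Big)^{-1},\quad M_2=\Omega_0\Big(I-\frac{\alpha}{\lambda}\Omega_0\Big)^{-1}.\tag{3.1}$$

The *edge* $\lambda_+$ is the infimum of the $\lambda>0$ for which some $\alpha,\beta>0$ satisfy

$$\beta\|\Sigma_0\|<\lambda,\quad \alpha\|\Omega_0\|<\lambda,\quad \operatorname{tr}M_1\le\alpha,\quad \operatorname{tr}M_2\le\beta.\tag{3.2}$$

For $\lambda>\lambda_+$, let $(\alpha(\lambda),\beta(\lambda))$ be the smallest solution of (3.1) satisfying (3.2). Lemma 1 shows that it exists. Define

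$$m_r=\operatorname{tr}M_r^2,\quad \kappa=\frac{m_1m_2}{\lambda^2},\quad q=\sqrt{\frac{\kappa}{1-\kappa}},\quad d_1=\alpha-\lambda\alpha',\quad d_2=\beta-\lambda\beta'.$$

## 4 Asymptotic Properties for Largest Eigenvalues

**Assumption 1** (Moments). The entries of $X$ are i.i.d. with a fixed law $\nu$ having mean $0$, variance $1$, third moment $\nu_3$ and a finite fourth moment.

**Assumption 2** (Effective rank). $r^*(\Omega)=\operatorname{tr}\Omega/\|\Omega\|\to\infty$.

**Assumption 3** (Separation). There is a constant $c>0$ such that:

(i) any two spikes on the same side are equal or differ by a factor of at least $1+c$;

(ii) with $\lambda_*=(1+c)\lambda_+$, we have $\mu_k\beta(\lambda_*)\ge\lambda_*$ for $k\le K$ and $\omega_l\alpha(\lambda_*)\ge\lambda_*$ for $l\le J$.

**Remark 1.** Assumptions 1, 2 and 3(i) correspond to the first three assumptions of [24]. Assumption 3(ii) replaces their summability condition. It says that the equations

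$$\theta_k=\mu_k\beta(\theta_k),\qquad \theta'_l=\omega_l\alpha(\theta'_l)$$

have solutions at least $(1+c)\lambda_+$. These solutions are unique, and we call them the *locations*. No separation is assumed between $\theta_k$ and $\theta'_l$. By transposition, Assumption 2 can be replaced by $r^*(\Sigma)\to\infty$.

Let $Z$ be a symmetric matrix of size $K+J$, independent of $X$. Its entries on and above the diagonal are independent centered normal, with variance $2$ on the diagonal and $1$ elsewhere. For $k,k'\le K$ and $l,l'\le J$, define the following functions of $\lambda$:

$$\begin{aligned}
\Xi_{kk'}&=u_k^\top XM_2X^\top u_{k'}-\beta 1_{\{k=k'\}}+q\sqrt{m_2}\,Z_{kk'},\\
\Xi'_{ll'}&=v_l^\top X^\top M_1Xv_{l'}-\alpha 1_{\{l=l'\}}+q\sqrt{m_1}\,Z_{K+l,K+l'},\\
\eta_{kl}&=u_k^\top Xv_l+qZ_{k,K+l}+\frac{\nu_3}{\lambda}\Big(\sum_iu_{ki}(M_1)_{ii}\Big)\Big(\sum_jv_{lj}(M_2)_{jj}\Big).
\end{aligned}\tag{4.1}$$

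A *block* is a maximal set of equal spikes on one side. For a temporal block $\mathcal I$ and a cross-sectional block $\mathcal J$, with locations $\theta_{\mathcal I}$ and $\theta_{\mathcal J}$, put

$$\rho_{\mathcal I\mathcal J}=\sqrt{\min(\theta_{\mathcal I},\theta_{\mathcal J})/(t_1t_2)}.$$

The pair is *resonant* if $|\log(\theta_{\mathcal I}/\theta_{\mathcal J})|/\rho_{\mathcal I\mathcal J}$ is bounded, and *non-resonant* if this ratio diverges. We will see that $\rho_{\mathcal I\mathcal J}\to0$, so a block lies in at most one resonant pair. A *group* is a resonant pair, or a block in no resonant pair.

Every subsequence has a further one along which the blocks, the type of each pair and the order of the groups are fixed. We state the theorem along such a sequence. Order the $K+J$ locations decreasingly, with multiplicity. For a given group, let $\boldsymbol\lambda$ be the vector of sample eigenvalues with the ranks that its locations occupy.

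Write $\operatorname{eig}$ for the decreasing vector of eigenvalues. Write $A_n\simeq B_n$ if both sequences are tight and $\mathbb E\phi(A_n)-\mathbb E\phi(B_n)\to0$ for every bounded continuous $\phi$.

**Theorem 1.** *Under Assumptions 1–3, the following hold jointly over all groups, with the same $X$ and $Z$. In each case the functions of $\lambda$ are evaluated at $\theta$.*

*(a) For a group consisting of a temporal block $\mathcal I$, let $\theta=\theta_{\mathcal I}$, $\tau_l=\omega_l/(1-\alpha\omega_l/\theta)$ and $\varsigma^2=m_2+\sum_{l\le J}\tau_l^2$. Then*

$$\frac{d_2}{\varsigma}\Big(\frac{\boldsymbol\lambda}{\theta}-1\Big)\simeq\operatorname{eig}\frac1\varsigma\Big(\Xi_{kk'}+\sum_{l\le J}\tau_l\,\eta_{kl}\eta_{k'l}\Big)_{k,k'\in\mathcal I}.$$

*(b) For a group consisting of a cross-sectional block $\mathcal J$, let $\theta=\theta_{\mathcal J}$, $\tau'_k=\mu_k/(1-\beta\mu_k/\theta)$ and $\varsigma^2=m_1+\sum_{k\le K}(\tau_k')^2$. Then*

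$$\frac{d_1}{\varsigma}\Big(\frac{\boldsymbol\lambda}{\theta}-1\Big)\simeq\operatorname{eig}\frac1\varsigma\Big(\Xi'_{ll'}+\sum_{k\le K}\tau'_k\,\eta_{kl}\eta_{kl'}\Big)_{l,l'\in\mathcal J}.$$

*(c) For a resonant pair, let $\theta=\theta_{\mathcal I}$ and $\rho=\rho_{\mathcal I\mathcal J}$. Then*

$$\frac1\rho\Big(\frac{\boldsymbol\lambda}{\theta}-1\Big)\simeq\operatorname{eig}\frac1\rho\begin{pmatrix}\Xi_{\mathcal I\mathcal I}/d_2&\sqrt{\theta/(d_1d_2)}\;\eta_{\mathcal I\mathcal J}\\[2pt] \sqrt{\theta/(d_1d_2)}\;\eta_{\mathcal I\mathcal J}^\top&(\theta_{\mathcal J}/\theta-1)I+\Xi'_{\mathcal J\mathcal J}/d_1\end{pmatrix}.$$

**Remark 2.** The terms containing $Z$ come from the fluctuation of the bulk and disappear when $\kappa\to0$. The weight $\tau_l$ is negative when $\theta'_l>\theta$, so a stronger factor pushes the temporal outlier down. Non-Gaussian outliers and third-moment shifts have analogues for additive deformations [3, 8, 13].

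The proof requires a bound on the bulk that holds in all dimensions.

**Proposition 1.** *Suppose that Assumption 1 holds and $r^*(\Sigma_0)+r^*(\Omega_0)\to\infty$. Then, for every $\varepsilon>0$,*

$$P\big(\|\Sigma_0^{1/2}X\Omega_0^{1/2}\|^2>(1+\varepsilon)\lambda_+\big)\to0 .$$

Related bounds for products of random and deterministic matrices, under more than four moments, are due to Vershynin [22] and to Brailovskaya and van Handel [6].

## 5 Consequences for High-Dimensional Time Series

### 5.1 Dominant temporal dependence

The assumptions of [24] imply $\operatorname{tr}\Sigma_0/\mu_K=O(1)$. The next result only needs this ratio to be $o(r^*(\Omega))$. Let $U_{\mathcal I}$ have columns $u_k$, $k\in\mathcal I$, and let $\mu_{\mathcal I}$ be the common spike.

**Corollary 1.** *Let $J=0$. Suppose that Assumptions 1, 2 and 3(i) hold, $\mu_K\ge(1+c)\mu_{K+1}$, and $\operatorname{tr}\Sigma_0/\mu_K=o(r^*(\Omega))$. Then Assumption 3(ii) holds eventually, with a smaller constant. Jointly over the blocks,*

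$$\frac{\boldsymbol\lambda-\theta_{\mathcal I}}{\mu_{\mathcal I}\|\Omega\|_F}\simeq\operatorname{eig}\frac{U_{\mathcal I}^\top X\Omega X^\top U_{\mathcal I}-(\operatorname{tr}\Omega)I}{\|\Omega\|_F},\qquad\text{and}\qquad \frac{\theta_{\mathcal I}-\mu_{\mathcal I}\operatorname{tr}\Omega}{\mu_{\mathcal I}\|\Omega\|_F}\asymp\frac{\operatorname{tr}\Sigma_0}{\mu_{\mathcal I}}\,\frac{\|\Omega\|_F}{\operatorname{tr}\Omega}.$$

The centering $\mu_{\mathcal I}\operatorname{tr}\Omega$ of [24] is therefore valid exactly when the last quantity tends to zero, as it does under their assumptions.

**Corollary 2.** *In the setting of Corollary 1, let $\mu_k$ be a simple spike. Suppose that $X$ is Gaussian or $\max_i|u_{ki}|\to0$, and that $\omega_j/\|\Omega\|_F\to c_j$ for every $j$. Then, with independent standard normal $g_0,g_1,\dots$,*

$$\frac{\lambda_k-\theta_k}{\mu_k\|\Omega\|_F}\xrightarrow{d}\sum_{j\ge1}c_j(g_j^2-1)+\Big(2-2\sum_{j\ge1}c_j^2\Big)^{1/2}g_0 .$$

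*The limit is normal if and only if $\|\Omega\|/\|\Omega\|_F\to0$.*

**Remark 3.** When $\|\Omega\|/\|\Omega\|_F\to0$, the central limit theorem for quadratic forms [4] makes the matrices in Corollary 1 asymptotically Gaussian for arbitrary eigenvectors. This recovers the Gaussian matrix limit of [24].

**Remark 4.** In the long-memory model of [21], autocovariances decay with an exponent in $(0,1)$. The leading temporal eigenvalues diverge, are separated and have delocalized eigenvectors [21, Section 2.1]. For real data, Corollaries 1 and 2 thus give asymptotic normality for every such exponent, with non-diagonal $\Omega$ and four moments. The non-Gaussian result in [21, Corollary 2.11] needs diagonal $\Omega$ and an exponent below $3/4$, with eight moments once the exponent reaches $1/2$.

### 5.2 Temporal and cross-sectional spikes of equal strength

**Corollary 3.** *Let Assumption 1 hold and $p=n$. Let $\Sigma=\Omega=I+(\mu-1)\mathbf 1\mathbf 1^\top/n$ with $\mu>2$ fixed, and put $\kappa=(\mu-1)^{-2}$. Then, with independent standard normal $g_1,g_2,g_3$,*

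$$\frac{(\lambda_1,\lambda_2)-n\mu^2/(\mu-1)}{\mu\sqrt{n(1-\kappa)}}\xrightarrow{d}\operatorname{eig}\begin{pmatrix}\sqrt2g_1&b\\ b&\sqrt2g_2\end{pmatrix},\qquad b=\sqrt{\mu-1}\,g_3+\nu_3\sqrt{\frac{1-\kappa}{\mu-1}} .$$

The skewness thus affects the limit even though all spike eigenvectors are delocalized.

## 6 Conclusions and Discussion

Under a fourth moment, the separated spiked eigenvalues of the separable model are described by the three arrays in (4.1), whatever the dimensions. Tests based on these eigenvalues should allow for chi-square terms when factors are strong, and for repulsion when the two sources of dependence are of equal strength.

We have not treated complex entries, a growing number of spikes, distinct spikes on one side whose ratio tends to one, or locations with $\theta/\lambda_+\to1$. In particular, our results do not replace the near-critical estimates of [10] or the local laws of [23].

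## Appendix: Proofs of Theoretical Results

### A.1 Preliminaries

All statements are invariant under rescaling, so assume $\|\Sigma_0\|=\|\Omega_0\|=1$. Put

$$N=t_1+t_2,\qquad s_1=\|\Sigma_0\|_F,\qquad s_2=\|\Omega_0\|_F,$$

so that $1\le s_r^2\le t_r\le N$. Assumption 2 gives $\omega_1/t_2\to0$, and hence $N\to\infty$. Spectral parameters satisfy $\lambda\ge(1+c_0)\lambda_+$ for a fixed $c_0>0$. Constants never depend on the dimensions.

**Lemma 1.** *We have $N/2\le\lambda_+\le(\sqrt{t_1}+\sqrt{t_2})^2\le 2N$, and $\lambda_+\ge\max(t_1,t_2)$. The functions $\alpha,\beta$ exist and decrease. Moreover,*

$$\Sigma_0\preceq M_1\preceq C\Sigma_0,\qquad \alpha\asymp d_1\asymp t_1,\qquad |\lambda\alpha'|+|\lambda^2\alpha''|\le Ct_1,$$

*and likewise on the other side. Finally, $1-\kappa\ge1/C$ and $d_2=(\beta+m_2\alpha/\lambda)/(1-\kappa)$.*

*Proof.* Condition (3.2) forces $t_1\le\alpha<\lambda$ and $t_2\le\beta<\lambda$. It holds at $\lambda=(\sqrt{t_1}+\sqrt{t_2})^2$ with $\alpha=\sqrt{\lambda t_1}$ and $\beta=\sqrt{\lambda t_2}$.

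Iterate (3.1) starting from zero. The iterates are power series in $1/\lambda$ with non-negative, increasing coefficients, and they are bounded by any pair satisfying (3.2). Their limit is the smallest solution, and is a series of the same kind. Since $\alpha(\lambda)\le\alpha(\lambda')<\lambda'$ for $\lambda_+<\lambda'<\lambda$, we get $\alpha\le\lambda_+$, and similarly $\beta\le\lambda_+$. This gives the bounds on $M_r$, $\alpha$ and $\beta$. The derivative bounds follow by comparing the series with its value at $\lambda/(1+c_0/2)$.

Differentiating (3.1) gives $d_1=\alpha+m_1d_2/\lambda$ and $d_2=\beta+m_2d_1/\lambda$. Hence $(1-\kappa)d_2=\beta+m_2\alpha/\lambda\ge t_2$. ∎

Put $\Delta_k(\lambda)=\lambda/\mu_k-\beta(\lambda)$ and $\Delta'_l(\lambda)=\lambda/\omega_l-\alpha(\lambda)$. Lemma 1 gives

$$\Delta_k(\lambda)\asymp t_2(\lambda/\theta_k-1),\qquad \Delta_k(\theta_k(1+x))=d_2(\theta_k)x+O(t_2x^2),\tag{A.1}$$

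and the analogous statements for $\Delta'_l$. It also shows that distinct locations on one side differ by a fixed factor, and that

$$\|M_r(\lambda)-M_r(\lambda')\|_F\le Cs_r|\log(\lambda/\lambda')|.\tag{A.2}$$

Since $\theta'_l\asymp\omega_lt_1$ and all locations exceed $\lambda_+$,

$$\max(1/t_1,1/t_2)\le\rho_{\mathcal I\mathcal J}^2\le C\omega_1/t_2\to0.\tag{A.3}$$

For the same reason, $t_1\to\infty$ whenever $J\ge1$.

**Linearization.** In $\mathbb R^{p+n}$, the index $i$ runs over the first $p$ coordinates and $j$ over the last $n$. For $e=(i,j)$, let $E_e=e_ie_j^\top+e_je_i^\top$, and put

$$\mathbb X=\sum_eX_eE_e,\qquad D=\Sigma_0^{1/2}\oplus\Omega_0^{1/2},\qquad H=N^{-1/2}D\mathbb XD.$$

Let $a_i=De_i$, $a_j=De_j$, $V_e=N^{-1/2}DE_eD$ and $\epsilon_e=\|V_e\|=\|a_i\|\|a_j\|/\sqrt N$. Then $\sum_i\|a_i\|^4\le s_1^2$, $\sum_j\|a_j\|^4\le s_2^2$, and

$$\epsilon_e\le N^{-1/2},\quad \sum_e\epsilon_e^4\le\frac{s_1^2s_2^2}{N^2}\le1,\quad \sum_eV_e^2\preceq I,\quad \sum_e|y^\top V_ey'|^2\le\frac2N\|Dy\|^2\|Dy'\|^2.\tag{A.4}$$

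We write $X+te$ for $X$ with its entry $e$ increased by $t$. The matrix $W$ is $p\times n$, standard Gaussian and independent of $X$.

We use the Helffer–Sjöstrand formula. For $g\in C_c^\infty(\mathbb R)$ there is a complex measure $\pi$ on $\mathbb C\setminus\mathbb R$ with

$$g(x)=\int(z-x)^{-1}\pi(dz),\qquad \int|\operatorname{Im}z|^{-m}|\pi|(dz)\le C_m.$$

Here $m$ is any prescribed integer, and $C_m$ depends on the support of $g$ and finitely many derivatives. Write $R=(z-H)^{-1}$ and $\mathsf R=DRD$. The symbol $\lesssim$ hides constants and fixed powers of $1+|\operatorname{Im}z|^{-1}$. Bounds proved for fixed $z$ can therefore be integrated against $|\pi|$.

**Lemma 2.** *Let $\nu,\nu'$ have mean zero, variance one and equal moments up to order $r$. Let $\mathbb E_\tau$ refer to i.i.d. entries with law $\tau\nu+(1-\tau)\nu'$. Let $\Psi$ be bounded. Suppose that for every $X$ and $e$, the function $t\mapsto\Psi(X+te)$ is within $\mathcal R_e(X,|t|)$ of a polynomial of degree at most $r$, where $\mathcal R_e$ increases in $|t|$. Then*

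$$\Big|\frac d{d\tau}\mathbb E_\tau\Psi\Big|\le\frac43\sum_e\mathbb E_\tau\int\mathcal R_e(X,|y|+2)\,|\nu-\nu'|(dy).$$

*Proof.* The derivative equals $\sum_e\mathbb E_\tau\int\Psi(X+(y-X_e)e)\,(\nu-\nu')(dy)$. The integral does not depend on $X_e$. We may therefore condition on $|X_e|\le2$, an event of probability at least $3/4$. The polynomial integrates to zero. ∎

### A.2 Proof of Proposition 1

**Gaussian entries.** Put $A=\Sigma_0^{1/2}$ and $B=\Omega_0^{1/2}$. Let $g,h$ be independent standard normal vectors and $g_0$ an independent standard normal scalar. Over unit vectors $x,y$, consider the processes

$$\langle Ax,WBy\rangle+g_0\|Ax\|\|By\|\qquad\text{and}\qquad\|Ax\|\langle g,By\rangle+\|By\|\langle h,Ax\rangle.$$

They have equal variances. The covariance of the first exceeds that of the second by

$$(\|Ax\|\|Ax'\|-\langle Ax,Ax'\rangle)(\|By\|\|By'\|-\langle By,By'\rangle)\ge0 .$$

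By Slepian's and Jensen's inequalities, $\mathbb E\|AWB\|$ is at most the expected supremum of the second process.

Completing the square with the positive matrix $\sqrt\lambda\,(I-\alpha\Omega_0/\lambda)$ gives

$$2\|Ax\|\langle g,By\rangle\le\sqrt\lambda+\lambda^{-1/2}\big(\|Ax\|^2g^\top M_2g-\alpha\|By\|^2\big).$$

Adding the symmetric inequality bounds twice the supremum by

$$2\sqrt\lambda+\lambda^{-1/2}\big(|g^\top M_2g-\beta|+|h^\top M_1h-\alpha|\big).$$

Thus $\mathbb E\|AWB\|\le\sqrt\lambda+C$. Put $\varrho=\sqrt{\lambda_+/N}\asymp1$. Since $c_0$ is arbitrary, Gaussian concentration gives, for each $\varepsilon>0$ and large $N$,

$$P(\|H(W)\|>\varrho+\varepsilon)\le e^{-c_\varepsilon N}.\tag{A.5}$$

**General entries.** Apply Lemma 2 with $\nu'$ Gaussian and $r=2$. Let $P_a$ be the spectral projection of $H$ outside $[-a,a]$, and put $\mathcal N(a)=\sup_\tau\mathbb E_\tau\operatorname{tr}P_a$. Since $\mathbb E_\tau\operatorname{tr}H^2=2t_1t_2/N$, we have $\mathcal N(\varrho)\le CN$.

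Fix $a\ge\varrho+\varepsilon$. Take a smooth $0\le g\le1$ that equals one near $[-a,a]$ and vanishes outside $[-a-\varepsilon,a+\varepsilon]$. Let $\Psi=\operatorname{tr}(I-g(H))$. Because $V_e$ has rank at most two, the resolvent expansion gives

$$\Psi(X+te)=\Psi(X)-\sum_{k=1}^4t^kT_k+O\big(t^4\epsilon_e^4\min(1,|t|N^{-1/2})\big),\qquad T_k=\int\operatorname{tr}\big[R^2V_e(RV_e)^{k-1}\big]\pi(dz).$$

In $T_k$, split each of the $k$ functions of $H$ using $I=P_a+(I-P_a)$. The term containing only $I-P_a$ integrates to a combination of divided differences of $g$ at points of $[-a,a]$, so it vanishes. In every other term, some $P_a$ has a factor $V_e$ on each side, by cyclicity. Hence

$$|T_3|+|T_4|\le C\epsilon_e\|V_eP_a\|_F^2 .$$

By (A.4), the sum of this bound over $e$ is at most $CN^{-1/2}\operatorname{tr}P_a$. The remainder contributes $o(1)$ in Lemma 2, by (A.4) and dominated convergence. At the Gaussian end, (A.5) and $\mathbb E(\operatorname{tr}H^2)^2\le CN^2$ give $\mathbb E\Psi=o(1)$. Therefore

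$$\mathcal N(a+\varepsilon)\le CN^{-1/2}\mathcal N(a)+o(1).$$

Three applications give $\mathcal N(\varrho+4\varepsilon)\to0$. ∎

### A.3 Proof of Theorem 1

Choose $c_1>0$ with $(1+2c_1)^2<1+c_0$. Let $\chi$ be a smooth cutoff equal to one on $|x|\le(1+c_1)\varrho$ and zero on $|x|\ge(1+2c_1)\varrho$. Put

$$\zeta=\sqrt{N/\lambda},\qquad g_\lambda(x)=\frac{\chi(x)}{1-\zeta x},\qquad G=g_\lambda(H).$$

The derivatives of $g_\lambda$ are bounded uniformly in $\lambda$. On the event $\mathcal E=\{\|H\|<(1+c_1)\varrho\}$ we have $G=(I-\zeta H)^{-1}$, and $P(\mathcal E)\to1$ by Proposition 1.

Regard $u_1,\dots,u_K$ and $v_1,\dots,v_J$ as vectors in $\mathbb R^{p+n}$, and call them *spike vectors*. Each spike vector $w$ satisfies $Dw=0$. Put $x_w=D\mathbb Xw$ and

$$\hat\Xi_{kk'}=x_{u_k}^\top Gx_{u_{k'}}-\beta1_{\{k=k'\}},\qquad \hat\Xi'_{ll'}=x_{v_l}^\top Gx_{v_{l'}}-\alpha1_{\{l=l'\}},\qquad \hat\eta_{kl}=u_k^\top Xv_l+\lambda^{-1/2}x_{u_k}^\top Gx_{v_l}.$$

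**Proposition 2.** *Let Assumption 1 hold and $N\to\infty$. Take a fixed finite list of entries of $\hat\Xi/s_2$, $\hat\Xi'/s_1$ and $\hat\eta$, each evaluated at a deterministic $\lambda\ge(1+c_0)\lambda_+$. If an entry occurs more than once, up to symmetry, assume that the ratios of its parameters tend to one. Append all $u_k^\top Xv_l$ to the list. The resulting vector is $\simeq$ the same vector without hats.*

This is proved in A.4. We now deduce the theorem, taking $c_0=c/2$.

**Counting.** Let $\tilde D=\Sigma^{1/2}\oplus\Omega^{1/2}$. The number of $\lambda_i>\lambda$ equals the number of negative eigenvalues of $I-\lambda^{-1/2}\tilde D\mathbb X\tilde D$. On $\mathcal E$, the compression of this matrix to the orthogonal complement of the spike vectors is positive definite. Taking the Schur complement and applying a diagonal congruence, the count equals the number of negative eigenvalues of

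$$\mathcal S(\lambda)=\begin{pmatrix}\operatorname{diag}(\Delta_k)-\hat\Xi&-\sqrt\lambda\,\hat\eta\\-\sqrt\lambda\,\hat\eta^\top&\operatorname{diag}(\Delta'_l)-\hat\Xi'\end{pmatrix}.$$

By Proposition 2, $\hat\Xi=O_P(s_2)$, $\hat\Xi'=O_P(s_1)$ and $\hat\eta=O_P(1)$. We may pass to subsequences throughout.

**Case (a).** Let $\rho_l$ be the resonance scale of $\mathcal I$ and the block of $l$, and put $b_l=\min(1,|\log(\theta/\theta'_l)|)$. Non-resonance gives $\rho_l=o(b_l)$. By (A.1),

$$|\Delta'_l(\theta)|\gtrsim t_1b_l,\qquad |\tau_l|=\frac{\theta}{|\Delta'_l(\theta)|}\asymp\frac{t_2\rho_l^2}{b_l}=o(t_2\rho_l).$$

Also $s_2/t_2\le t_2^{-1/2}$, so $\varsigma/t_2\to0$. If $b_l\to0$, then $\rho_l\sim\max_{l'}\rho_{l'}$, and (A.3) gives $\varsigma/t_2=O(\rho_l)$. Thus $\varsigma/t_2=o(b_l)$ for every $l$.

Fix $x\in\mathbb R$ and take $\lambda=\theta(1+x\varsigma/d_2)$. Then $\Delta_k(\lambda)/\varsigma\to x$ for $k\in\mathcal I$. For every other spike, the ratio of its $\Delta$ at $\lambda$ to its $\Delta$ at $\theta$ tends to one.

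Scale the rows and columns of $\mathcal S(\lambda)$ by $\varsigma^{-1/2}$ for indices in $\mathcal I$, and by $|\Delta(\theta)|^{-1/2}$ for the others. Note that $|\Delta_k(\theta)|\gtrsim t_2$ for $k\notin\mathcal I$. The following random entries become $o_P(1)$:

- entries of $\hat\Xi$ outside $\mathcal I\times\mathcal I$, which are $O_P(\sqrt{s_2/t_2})$;
- entries of $\hat\Xi'$, because $s_1/|\Delta'_l|\lesssim t_1^{-1/2}/b_l\le\rho_l/b_l$;
- mixed entries with $k\notin\mathcal I$, which are $O_P(\sqrt{|\tau_l|/t_2})$.

What remains is the block $xI-\hat\Xi_{\mathcal I\mathcal I}/\varsigma$, the signs of the other $\Delta$'s on the diagonal, and the couplings $-\sqrt{|\tau_l|/\varsigma}\,\hat\eta_{kl}$ for $k\in\mathcal I$. The negative signs correspond to the locations above $\theta$. The Schur complement of the signs is $xI-\hat{\mathbf R}$, where $\hat{\mathbf R}$ is the matrix in (a) with hats.

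Case (b) is symmetric, by (A.3) and because $t_1\to\infty$.

**Case (c).** Take $\lambda=\theta(1+x\rho)$. Scale by $(d_2\rho)^{-1/2}$ on $\mathcal I$, by $(d_1\rho)^{-1/2}$ on $\mathcal J$, and by $|\Delta(\theta)|^{-1/2}$ elsewhere. We have $s_r/t_r\le\rho$ and $\theta\sim\rho^2t_1t_2$. Hence every random entry with an index outside $\mathcal I\cup\mathcal J$ is $O_P(\sqrt\rho)$. By (A.1), the block on $\mathcal I\cup\mathcal J$ is $xI-\hat{\mathbf R}+o_P(1)$, where $\hat{\mathbf R}$ is the matrix in (c) with hats.

**Joint law.** A mixed entry may occur in two groups whose locations have a ratio bounded away from one. We claim that in (a), if $\theta/\theta'_l$ stays away from one, then both $\eta_{kl}$ and $\hat\eta_{kl}$ can be replaced by $u_k^\top Xv_l$.

If $\kappa(\theta)\to0$, the last two terms of $\eta_{kl}$ are $O_P(\sqrt\kappa)$, and Proposition 2 gives the claim. If $\kappa(\theta)$ is bounded below, then $s_1\asymp s_2\asymp\sqrt N$ and $t_1\asymp\theta\asymp N$. In that case $\tau_l=O(1)=o(\varsigma)$, so the whole term is negligible. The same applies in (b).

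After these replacements, Proposition 2 applies simultaneously to all the matrices $\hat{\mathbf R}$, for any finite set of values of $x$. By (A.2), the test points can be replaced by the group locations in (4.1). Pass to a subsequence along which all these tight arrays converge in law. Take the values of $x$ outside the countable set of atoms of the limiting eigenvalues.

The limiting scaled matrices are then almost surely invertible, so the $o_P(1)$ errors do not change their inertia. With probability tending to one, the number of $\lambda_i$ above each test point equals the number of locations above the group plus the number of eigenvalues of $\hat{\mathbf R}$ above $x$. The joint distribution functions therefore converge on a dense set, which proves the theorem. ∎

### A.4 Proof of Proposition 2

Put $\sigma_w=s_2$ for $w=u_k$ and $\sigma_w=s_1$ for $w=v_l$. Let $s_{ww'}=\sigma_w$ if $w,w'$ are on the same side, and $s_{ww'}=\sqrt N$ otherwise. In both cases $s_{ww'}\ge\max(\sigma_w,\sigma_{w'})$.

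Let $f$ be the vector of the listed quantities $x_w^\top g_\lambda(H)x_{w'}/s_{ww'}$ together with all $u_k^\top Xv_l$. The vector in the proposition is an affine image of $f$ with bounded linear part. Let $\phi$ be a test function with bounded derivatives of all orders.

Write $\partial=\partial_e$ for differentiation in $X_e$ with $H$ held fixed. Write $\delta=\delta_e$ for differentiation of $H$ alone in the direction $V_e$. Then $\dot x_w:=\partial_ex_w=w(j)a_i+w(i)a_j$, and

$$\sum_e\|\dot x_w\|^4\le\sigma_w^2,\qquad \sum_e\|\dot x_w\|^2\epsilon_e^2\le\sigma_w^2/N.\tag{A.6}$$

We repeatedly use that a quadratic form in $X$ with kernel $\mathcal A$ has variance at most $C\|\mathcal A\|_F^2$.

#### Step 1: Reduction to bounded entries

Put $\xi_w=DRx_w$. We first show that

$$\mathbb E\|\xi_w\|^2\lesssim\sigma_w^2,\qquad \mathbb E\|\xi_w\|^4\lesssim N\sigma_w^2.\tag{A.7}$$

Take $w=u$; the other side is symmetric. The identity $zR=I+RH$ gives $\|\xi_u\|\lesssim\|Dx_u\|+\|Hx_u\|$, and $\mathbb E\|Dx_u\|^2=s_2^2$. The $i$th coordinate of $Hx_u$ is $N^{-1/2}a_i^\top X\Omega_0X^\top u$. It has mean zero because $a_i\perp u$, and its variance is at most $C\|a_i\|^2s_2^2/N$. Summing over $i$ proves the first bound.

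For the second, note that $\|\xi_u\|\lesssim\|x_u\|$ and that $\|x_u\|^2$ has mean $t_2\le N$ and variance $O(s_2^2)$. Splitting according to whether $\|x_u\|^2\le2N$ gives

$$\|\xi_u\|^4\lesssim N\|\xi_u\|^2+(\|x_u\|^2-t_2)^2 .$$

This proves (A.7). The bounds also hold when $H$ is built from $\sqrt\tau X+\sqrt{1-\tau}W$, because $\mathbb E\|H(W)x_u\|^2\le s_2^2$.

For $F=x_w^\top Rx_{w'}$, we have

$$\sum_e\big(|\partial F|^2+|\delta F|^2\big)\lesssim\|\xi_w\|^2+\|\xi_{w'}\|^2+\|\xi_w\|^2\|\xi_{w'}\|^2/N .$$

Hence

$$\sum_e\mathbb E\big(\|\partial f\|^2+\|\delta f\|^2\big)\le C.\tag{A.8}$$

Let $R_t=(z-H-tV_e)^{-1}$ and $r_w=\dot x_w+V_eRx_w$. The resolvent identity gives the exact formulas

$$F(X+te)-F(X)=t(\partial+\delta)F+t^2r_w^\top R_tr_{w'},\qquad R_t=R+tRV_eR+t^2RV_eR_tV_eR.$$

Moreover $\sum_e\|V_eRx_w\|^4\lesssim\|\xi_w\|^4/N$. By (A.6) and (A.7), $\mathbb E\sum_e\|r_w\|^4\lesssim\sigma_w^2$. Thus $B_e=\|r_w\|\|r_{w'}\|/s_{ww'}$ satisfies $\mathbb E\sum_eB_e^2\lesssim1$.

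Expand $\phi$ to first order. The formulas above show that $\phi(f(X+te))$ differs from a cubic polynomial in $t$ by at most

$$Ct^2\|(\partial+\delta)f\|^2+Ct^4(\bar B_e^2+\epsilon_e^4).$$

Here $\bar B_e$ is $B_e$, with its powers of $|\operatorname{Im}z|^{-1}$, integrated against $|\pi|$ and summed over the list. Lemma 2 with $r=3$ now gives

$$|\mathbb E_\nu\phi(f)-\mathbb E_{\nu'}\phi(f)|\le C\int(1+y^4)\,|\nu-\nu'|(dy)\tag{A.9}$$

whenever $\nu'$ has the same first four moments as $\nu$. The constant depends on these laws only through their fourth moment.

Richter's theorem [20] says that a finite measure can be replaced by a finitely supported one without changing the integrals of finitely many integrable functions. Apply it to the restriction of $\nu$ to $\{|y|>L\}$ and the functions $1,y,\dots,y^4$. This gives a law $\nu'$ of bounded support for which the right side of (A.9) tends to zero as $L\to\infty$.

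The two laws can be coupled to be close in $L^4$. The normalized linear and quadratic forms in (4.1) are then close in $L^2$, uniformly in the dimensions, and $\nu_3$ is unchanged. So it suffices to treat **bounded entries**, which we assume from now on.

#### Step 2: Replacing the bulk by an independent Gaussian matrix

Build $H$ from $\sqrt\tau X+\sqrt{1-\tau}W$, while the $x_w$ and $u_k^\top Xv_l$ are still built from $X$. Call the resulting vector $f^\tau$. Its derivative in $X_e$ is given by $\mathcal D=\partial+\sqrt\tau\,\delta$.

Below, $\sup$ is taken over shifts $X+te$ with $|t|$ at most a fixed constant. For a smooth function $\psi$ of $X_e$, Taylor's formula gives

$$\mathbb E[X_e\psi]=\mathbb E\psi'+\tfrac12\nu_3\mathbb E\psi''+O(\mathbb E\sup|\psi'''|),$$

and the shorter form $\mathbb E[X_e\psi]=\mathbb E\psi'+O(\mathbb E\sup|\psi''|)$.

**Two moment bounds.** For a deterministic unit vector $y$ and each fixed $m$, we claim that

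$$\|y^\top Rx_w\|_{L^m}\lesssim1,\qquad \|y^\top Ry-\mathbb E\,y^\top R^Wy\|_{L^m}\lesssim N^{-1/2},\tag{A.10}$$

where $R^W$ is the resolvent at $\tau=0$. We use the inequality, valid for $m\ge2$,

$$\|\Psi-\mathbb E\Psi\|_{L^m}\le C_m\Big\|\Big(\sum_e\sup|\Psi(X+te)-\Psi(X)|^2+\|\nabla_W\Psi\|^2\Big)^{1/2}\Big\|_{L^m}.$$

It follows from the moment Efron–Stein inequality [5, Theorem 2] in $X$ and the Gaussian $L^m$ Poincaré inequality [19] in $W$.

A shift changes $y^\top Ry'$ by $O(|y^\top RV_eRy'|+\|V_eRy\|\|V_eRy'\|)$. By (A.4), the $\ell^2$ norm of these changes is $\lesssim\|y'\|/\sqrt N$, and so is that of the gradient in $W$. When $y'=x_w$, the change of $x_w$ adds $O(|y^\top R\dot x_w|+\|V_eRy\|)$, whose $\ell^2$ norm is $\lesssim1$. Khintchine's inequality shows that $\|x_w\|$ is $O(\sqrt N)$ in every $L^m$. This proves the bounds on the fluctuations.

For the first mean, expand $\mathbb E\,y^\top Rx_w=\sum_e\mathbb E[X_e\,y^\top R\dot x_w]$. The main term is a multiple of $\sum_ey^\top RV_eR\dot x_w$, which vanishes because $Dw=0$. Since $\sup\|V_eRy\|\lesssim\|V_eRy\|$, the remainder is

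$$\lesssim\mathbb E\sum_e\|\dot x_w\|\epsilon_e\|V_eRy\|\lesssim1,$$

by (A.4) and (A.6). For the second mean, differentiate in $\tau$. The second-order terms from $X$ and $W$ cancel, and the remainder is $\lesssim\mathbb E\sum_e\epsilon_e\|V_eRy\|^2\lesssim N^{-1/2}$. This proves (A.10).

A shift changes $Rx_w$ by a vector of norm $\lesssim\|\dot x_w\|+\|V_eRx_w\|$. So the first bound in (A.10) also holds with $\sup$ inside the norm. In particular, $\sup\|V_eRx_w\|\lesssim\epsilon_e$ in every $L^m$.

**Derivative bounds.** Put

$$\gamma_e=\max_w\frac{\|\dot x_w\|}{\sqrt{\sigma_w}}+\max_{k,l}|u_{ki}v_{lj}|,\qquad \hat\epsilon_e=\frac{\epsilon_e}{\sqrt{\min(s_1,s_2)}} .$$

By (A.4) and (A.6),

$$\sum_e\gamma_e^4\le C,\qquad\sum_e\hat\epsilon_e^4\le N^{-1},\qquad\sum_e\gamma_e^2\epsilon_e^2\le CN^{-1/2}.\tag{A.11}$$

We have $\partial^3f=0$. The following hold in every $L^m$, with $\sup$ included, for $k\ge1$:

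$$\begin{gathered}\partial f\lesssim\gamma_e,\qquad\partial^2f\lesssim\gamma_e^2,\qquad\delta f\lesssim\hat\epsilon_e,\\ \partial^2\delta^kf\lesssim\gamma_e^2\epsilon_e^k,\qquad\partial\delta^kf\lesssim\gamma_e\hat\epsilon_e\epsilon_e^{k-1},\qquad\delta^{k+1}f\lesssim\hat\epsilon_e^2\epsilon_e^{k-1}.\end{gathered}\tag{A.12}$$

The first-order bounds follow directly from (A.10). Each higher derivative of $F$ is a sum of products of resolvents and matrices $V_e$, with end vectors $\dot x_w$ or $V_eRx_w$. Bounding each factor by its norm gives the others.

**The interpolation.** For $\Phi=\phi(f^\tau)$, Gaussian integration by parts and the expansion above give

$$\frac d{d\tau}\mathbb E\Phi=\frac1{2\sqrt\tau}\sum_e\mathbb E\Big[\partial\delta\Phi+\frac{\nu_3}2\mathcal D^2\delta\Phi+O(\sup|\mathcal D^3\delta\Phi|)\Big].\tag{A.13}$$

*Second order.* The sum $\sum_e\partial\delta\Phi$ is zero. Indeed, $\partial$ acts only through the projection of $X$ onto the span of the matrices $u_ky^\top$ and $y'v_l^\top$, while $H$ depends only on the orthogonal complement of that span.

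*Fourth order.* By (A.12), every term of $\mathcal D^3\delta\Phi$ is bounded by a monomial of degree four in $\gamma_e,\epsilon_e,\hat\epsilon_e$. This monomial contains $\hat\epsilon_e$, or equals $\gamma_e^2\epsilon_e^2$ or $\gamma_e^3\epsilon_e$. By (A.11) and Hölder's inequality, the total is $O(N^{-1/4})$.

*Third order, products.* The terms $\mathcal Df\,\mathcal Df\,\delta f$, $\ \mathcal Df\,\mathcal D\delta f$ and $\delta f\,(\mathcal D^2-\partial^2)f$ each consist of a first derivative times a factor of size $\hat\epsilon_e(\gamma_e+\hat\epsilon_e)$. By (A.8), (A.11) and Cauchy–Schwarz, they sum to $O(N^{-1/4})$.

The remaining product is $\partial^2f\,\delta f$. Its first factor is bounded by a sum of terms $u_i^2\|a_j\|^2/s_2$ and their transposes. For the component $(w,w')$ of $\delta f$, (A.10) gives

$$\mathbb E|\delta f|\lesssim\frac{\|a_i\|\big(\|\xi_w(j)\|_{L^2}+\|\xi_{w'}(j)\|_{L^2}\big)}{\sqrt N\,s_{ww'}} .$$

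By (A.7), $\sum_j\|a_j\|^2\|\xi_w(j)\|_{L^2}\lesssim s_2\sigma_w$. So this product sums to $O(N^{-1/2})$, and the transposed terms are treated in the same way.

*Third order, single derivative.* Fix a component $(w,w')$ and write $s=s_{ww'}$. Then $\mathcal D^2\delta f$ is a bounded combination of terms $s^{-1}r^\top RV_eRr'$, where

$$r=y(j)a_i+y(i)a_j,\qquad y\in\{w,\ \xi_w/\sqrt N\},$$

and $r',y'$ are defined in the same way from $w'$. Note that $\mathbb E\|y\|^2\lesssim1$. Direct multiplication gives

$$\sqrt N\,r^\top RV_eRr'=2y(j)y'(j)\mathsf R_{ii}\mathsf R_{ij}+2y(i)y'(i)\mathsf R_{jj}\mathsf R_{ij}+\big(y(i)y'(j)+y(j)y'(i)\big)\big(\mathsf R_{ii}\mathsf R_{jj}+\mathsf R_{ij}^2\big).$$

We sum over $e$, divide by $s\sqrt N$, and estimate in $L^1$.

- We have $|\sum_i\mathsf R_{ii}\mathsf R_{ij}|\lesssim s_1$. If $s\ge s_1$, the first term is therefore $O(N^{-1/2})$. Otherwise $w,w'$ are both temporal, so $\mathbb E\sum_j|y(j)y'(j)|\lesssim s_2^2/N$ and the same bound holds. The second term is symmetric.
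- The matrix $(|\mathsf R_{ij}|^2)$ has bounded row and column sums, so its contribution is $O(N^{-1/2})$.
- The rest consists of $(\sum_iy(i)\mathsf R_{ii})(\sum_jy'(j)\mathsf R_{jj})/(s\sqrt N)$ and the same expression with $y,y'$ exchanged.

Suppose in the last item that $y=\xi_w/\sqrt N$. Split $\mathsf R_{ii}$ into its mean and its fluctuation. By (A.10),

$$\Big\|\sum_iy(i)\mathsf R_{ii}\Big\|_{L^2}\lesssim \frac{s_1}{\sqrt N}+\frac1N\sum_i\|a_i\|^3\lesssim\frac{s_1}{\sqrt N}.$$

The other factor is $\lesssim s_2\|y'\|$, so the contribution is $\lesssim s_1s_2/(Ns)\le N^{-1/2}$. The same argument applies if $y'=\xi_{w'}/\sqrt N$.

Only $y=w$, $y'=w'$ remains. This term is nonzero only for a mixed pair $(u,v)$, and it comes from $\partial^2\delta F=2\dot x_u^\top RV_eR\dot x_v$. Using (A.10) once more,

$$\sum_e\mathcal D^2\delta f=2\mathfrak b+O_{L^1}(N^{-1/2}),\qquad \mathfrak b=\frac1N\mathbb E\int\Big(\sum_iu_i\mathsf R^W_{ii}\Big)\Big(\sum_jv_j\mathsf R^W_{jj}\Big)\pi(dz),$$

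where $\mathsf R^W=DR^WD$. For all other components set $\mathfrak b=0$.

Thus (A.13) equals $(2\sqrt\tau)^{-1}\big(\nu_3\,\mathfrak b\cdot\mathbb E\nabla\phi+O(N^{-1/4})\big)$, uniformly over translates of $\phi$. Apply this to $\phi(f^\tau+\nu_3(1-\sqrt\tau)\mathfrak b)$ and integrate over $\tau$:

$$\mathbb E\phi(f^1)=\mathbb E\phi(f^0+\nu_3\mathfrak b)+O(N^{-1/4}).\tag{A.14}$$

#### Step 3: The Gaussian bulk

Now let $H=H(W)$. Put $\mathsf G=DGD$ and $\mathsf Y=\mathsf G-(M_1\oplus M_2)$. Subscripts $1,2$ denote blocks. The Gaussian Poincaré inequality gives, for deterministic $\mathsf C$,

$$\operatorname{Var}\operatorname{tr}(\mathsf C\mathsf G)\le C\|D\mathsf CD\|_F^2/N.\tag{A.15}$$

On $\mathcal E$ we have $\mathsf G=D^2+\lambda^{-1/2}D^2\mathbb W\mathsf G$ and $\partial\mathsf G/\partial W_e=\lambda^{-1/2}\mathsf GE_e\mathsf G$, where $\mathbb W=\sum_eW_eE_e$. Integrate by parts. Off $\mathcal E$, the resulting terms have nuclear norm $O(N^2)$, so by (A.5) they contribute an exponentially small error. We omit this error from the formulas.

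With $\hat\alpha=\mathbb E\operatorname{tr}\mathsf G_{11}$ and $\hat\beta=\mathbb E\operatorname{tr}\mathsf G_{22}$, the result is

$$\Big(I-\frac{\hat\alpha}{\lambda}\Omega_0\Big)\mathbb E\mathsf G_{22}=\Omega_0+\frac1\lambda\Omega_0\mathsf Q,\qquad \mathsf Q=\mathbb E\big[(\operatorname{tr}\mathsf G_{11}-\hat\alpha)\mathsf G_{22}+\mathsf G_{21}\mathsf G_{12}\big].$$

Hölder's inequality for Schatten norms gives $\|\Omega_0^{1/2}\mathsf C\Omega_0^{1/2}\|_F\le s_2\|\mathsf C\|$. Together with (A.15), this yields $\|\mathsf Q\|_F\le Cs_2$.

Suppose that $|\hat\alpha-\alpha|+|\hat\beta-\beta|\le\varepsilon N$ for a small fixed $\varepsilon$, and put $\hat M_2=\Omega_0(I-\hat\alpha\Omega_0/\lambda)^{-1}$. Then

$$\mathbb E\mathsf G_{22}=\hat M_2+\lambda^{-1}\hat M_2\mathsf Q,\qquad \hat M_2-M_2=\lambda^{-1}(\hat\alpha-\alpha)\hat M_2M_2 .$$

Taking traces gives

$$|\hat\beta-\beta|\le(1+C\varepsilon)\frac{m_2}\lambda|\hat\alpha-\alpha|+C\frac{s_2^2}N,$$

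and the symmetric inequality also holds. Since $1-\kappa\ge1/C$, it follows that $|\hat\alpha-\alpha|\le Cs_1^2/N$ and $|\hat\beta-\beta|\le Cs_2^2/N$. These bounds are much smaller than $\varepsilon N$. The supposition holds at $1/\lambda=0$, so by continuity it holds throughout.

The off-diagonal blocks of $\mathbb E\mathsf G$ vanish by the symmetry $W\mapsto-W$. Hence $\|\mathbb E\mathsf Y\|_F\le CN^{-1/2}$. With (A.15) we obtain

$$\operatorname{tr}\mathsf Y_{rr}=O_{L^2}\Big(\frac{s_r}{\sqrt N}\Big),\qquad \operatorname{tr}(\mathsf C\mathsf Y)=O_{L^2}\Big(\frac{\|\mathsf C\|_F}{\sqrt N}\Big),\qquad \mathbb E\|\operatorname{diag}\mathsf Y_{rr}\|_F^2\le\frac{Cs_r^2}N.\tag{A.16}$$

**Frobenius norms.** Replace $\Omega_0$ by $\Omega_0(I-h\Omega_0)^{-1}$, for $0\le h\le h_0$ with $h_0$ small. The edge grows by a factor of at most $(1-h)^{-1}$, so the estimates above hold uniformly in $h$.

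Let $\Pi$ be the projection on the second block. With probability tending to one, $\mathsf G$ becomes $(I-h\mathsf G\Pi)^{-1}\mathsf G$. Thus $\operatorname{tr}\mathsf G_{22}$ and $\operatorname{tr}\mathsf G_{11}$ increase by

$$h\|\mathsf G_{22}\|_F^2+O(h^2s_2^2)\qquad\text{and}\qquad h\|\mathsf G_{12}\|_F^2+O(h^2N).$$

Differentiating (3.1) in $h$ gives $\dot\beta=m_2(1+\dot\alpha/\lambda)$ and $\dot\alpha=m_1\dot\beta/\lambda$. So

$$\dot\beta=\frac{m_2}{1-\kappa}=O(s_2^2),\qquad \dot\alpha=\lambda q^2=O(N).$$

As in Lemma 1, $\alpha$ and $\beta$ are power series in $h$ with non-negative coefficients. Their second derivatives therefore obey the same bounds on $[0,h_0/2]$.

Take $h=N^{-1/4}$ and use (A.16) at $0$ and at $h$. This gives $\|\mathsf G_{22}\|_F^2=m_2/(1-\kappa)+o_P(s_2^2)$ and $\|\mathsf G_{12}\|_F^2=\lambda q^2+o_P(N)$. Also $\operatorname{tr}(M_2\mathsf G_{22})=m_2+o_P(s_2^2)$ by (A.16). Using the symmetry between the two sides,

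$$\|\mathsf Y_{rr}\|_F^2=q^2m_r+o_P(s_r^2),\qquad \lambda^{-1}\|\mathsf G_{12}\|_F^2=q^2+o_P(1).\tag{A.17}$$

**The shift.** For $x,y$ in the interior of $\{\chi=1\}$,

$$\int\frac{\pi(dz)}{(z-x)(z-y)}=\frac{g_\lambda(x)-g_\lambda(y)}{x-y}=\zeta g_\lambda(x)g_\lambda(y).$$

Hence $\mathfrak b=\zeta N^{-1}\mathbb E[(\sum_iu_i\mathsf G_{ii})(\sum_jv_j\mathsf G_{jj})]+o(1)$. The mixed component of $f$ enters $\hat\eta$ with the factor $\zeta$, and $\zeta^2/N=1/\lambda$. By (A.16), the shift $\nu_3\zeta\mathfrak b$ equals the last term of $\eta$ in (4.1), up to $o(1)$.

#### Step 4: The conditional limit

It remains to find the law of $f^0$. View $X$ as a vector and condition on $W$. Since $\mathsf G=(M_1\oplus M_2)+\mathsf Y$, any fixed linear combination of the listed statistics, before the shift, has the form

$$Q+X^\top\mathcal BX,\qquad Q=\ell^\top X+X^\top\mathcal AX-\operatorname{tr}\mathcal A .$$

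Here $Q$ is the corresponding combination of the linear and quadratic forms in (4.1), with $\|\ell\|+\|\mathcal A\|_F\le C$. The symmetric kernel $\mathcal B$ comes from $\mathsf Y$, and $\|\mathcal B\|_F=O_P(1)$. We claim that

$$\|\mathcal B\|,\qquad\operatorname{tr}\mathcal B,\qquad\|\operatorname{diag}\mathcal B\|_F,\qquad\operatorname{tr}(\mathcal A\mathcal B)\qquad\text{are all }o_P(1).\tag{A.18}$$

For a temporal pair, the kernel is the symmetrization of $uu'^\top\otimes\mathsf Y_{22}/s_2$. Its trace and diagonal are negligible by (A.16). By (A.17) and $\kappa\le Cs_2^2/N$, its norm is at most

$$C\min\big(1/s_2,\ s_2/\sqrt N+o_P(1)\big)=o_P(1).$$

Cross-sectional pairs are symmetric. For a mixed pair, the norm of the kernel and the Frobenius norm of its diagonal are $O(N^{-1/2})$. Its trace is $\lambda^{-1/2}u^\top\mathsf G_{12}v=0$.

Finally, $\operatorname{tr}(\mathcal A\mathcal B)$ is a finite sum of terms $\operatorname{tr}(\mathsf C\mathsf Y)$ with deterministic $\mathsf C$ and $\|\mathsf C\|_F\le C$. So (A.16) completes the proof of (A.18). We may therefore delete the diagonal of $\mathcal B$.

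Let $\psi(t)=\mathbb E_X\Phi_t$, where $\Phi_t=\exp\{\mathrm i(Q+tX^\top\mathcal BX)\}$ and $0\le t\le1$. Put $L=\mathcal BX$, so that $L_e$ does not involve $X_e$. Let $\Theta_e$ be the change in $Q+tX^\top\mathcal BX$ when $X_e$ is replaced by an independent copy $X'_e$. Exchanging $X_e$ and $X_e'$ gives

$$\psi'(t)=\mathrm i\sum_e\mathbb E\big[X'_eL_e\Phi_t(e^{\mathrm i\Theta_e}-1)\big].$$

Replacing $e^{\mathrm i\Theta_e}-1$ by $\mathrm i\Theta_e$ costs at most

$$C\sum_e\|L_e\|_{L^2}\|\Theta_e\|_{L^4}^2\le C\|\mathcal B\|(1+\|\mathcal B\|_F^2).$$

With $\mathcal A^\circ$ denoting the off-diagonal part of $\mathcal A$,

$$\mathbb E[X_e'\Theta_e\mid X]=\ell_e+\nu_3\mathcal A_{ee}+2(\mathcal A^\circ X)_e+2tL_e .$$

The inner product of this vector with $L$ has mean $2\operatorname{tr}(\mathcal A\mathcal B)+2t\|\mathcal B\|_F^2$ and variance at most $C\|\mathcal B\|^2(1+\|\mathcal B\|_F^2)$. Consequently $\psi'(t)=-2t\|\mathcal B\|_F^2\psi(t)+o_P(1)$, uniformly in $t$, and

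$$\psi(1)=\mathbb Ee^{\mathrm iQ}\,e^{-\|\mathcal B\|_F^2}+o_P(1).$$

The number $2\|\mathcal B\|_F^2$ is the variance that $X^\top\mathcal BX$ would have for Gaussian $X$. In that case the vectors $x_w$ are independent, so distinct unordered pairs contribute orthogonally. Repeated entries have asymptotically equal kernels, by (A.2) and $\|g_\lambda-g_{\lambda'}\|_\infty\to0$.

By (A.17), $2\|\mathcal B\|_F^2$ is therefore, up to $o_P(1)$, the variance of the same linear combination of the $Z$-terms in (4.1). Now take expectations over $W$ and restore the shift using (A.14). The vector without hats is tight, so the Cramér–Wold device proves Proposition 2. ∎

### A.5 Proofs of Corollaries 1–3

**Corollary 1.** Fix a small $\varepsilon>0$ and take

$$\beta=(1+\varepsilon)t_2,\qquad \alpha=(1+1/\varepsilon)t_1,\qquad \lambda=\frac{(1+\varepsilon)^2\mu_Kt_2}{1+c}.$$

Then $\beta\mu_{K+1}/\lambda\le(1+\varepsilon)^{-1}$ and $\alpha\omega_1/\lambda\to0$, so (3.2) holds eventually. Thus $\mu_Kt_2$ exceeds $\lambda_+$ by a fixed factor. As $\beta(\cdot)\ge t_2$, Assumption 3(ii) follows.

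At $\theta=\theta_{\mathcal I}\ge\mu_Kt_2$, we have $\alpha\omega_1/\theta\to0$ and $\kappa\le Ct_1\omega_1/(\mu_Kt_2)\to0$. Hence $\|M_2-\Omega\|_F=o(\|\Omega\|_F)$, $d_2\sim t_2$ and $\theta\sim\mu_{\mathcal I}t_2$. Theorem 1(a) gives the first assertion. The second follows from

$$\beta-t_2=\frac\alpha\theta\operatorname{tr}(\Omega M_2)\asymp\frac{t_1\|\Omega\|_F^2}{\mu_{\mathcal I}t_2}.\qquad∎$$

**Corollary 2.** For Gaussian $X$, the quadratic form in Corollary 1 has the law of $\sum_j\omega_j(g_j^2-1)/\|\Omega\|_F$, which converges to the stated limit.

Suppose instead that $\max_i|u_{ki}|\to0$. The centered diagonal part of the form has variance $O(\sum_iu_{ki}^4)=o(1)$, and each row of its kernel has squared norm at most $\max_iu_{ki}^2$. We use the invariance principle [16]: a multilinear polynomial of bounded degree and variance, whose influences tend uniformly to zero, has the same asymptotic law for standardized independent inputs with bounded third absolute moments as for Gaussian inputs. This reduces the claim to the Gaussian case.

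The third cumulant of the limit is $8\sum_jc_j^3$. It vanishes exactly when $c_1=0$, and then the limit is normal. ∎

**Corollary 3.** Take $K=J=1$, so that $\lambda_+\le4(n-1)$. The two locations equal $\theta=(n-1)\mu^2/(\mu-1)$, and at $\theta$,

$$\alpha=\beta=\frac\theta\mu,\qquad m_1=m_2=\frac{\theta}{\mu-1},\qquad \kappa=(\mu-1)^{-2},\qquad d_1=d_2=\frac{m_1}{1-\kappa}.$$

The shift in $\eta$ tends to $\nu_3/(\mu-1)$. By the invariance principle, applied to linear combinations, the three forms in $X$ in (4.1) behave as in the Gaussian case. There they are independent and asymptotically normal. So $\Xi$, $\Xi'$ and $\eta$ are asymptotically independent and normal, with variances $2m_1/(1-\kappa)$, $2m_1/(1-\kappa)$ and $1/(1-\kappa)$. Substituting in Theorem 1(c) gives the result. ∎
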